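\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{No line search with bounded non-monotonicity\\ makes the gradient method polynomial}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For every large $\kappa$ and every $H\ge1$ we construct a $1$-strongly convex function with $\kappa$-Lipschitz gradient, in dimension $O(\log\kappa\,\log\log(\kappa H))$, together with a starting point that is hard for all step sizes in $[0,H]$. Even if the steps are chosen with full knowledge of the function, the gradient method needs $\Omega(\kappa^{p}\log(1/\varepsilon))$ iterations to reduce the distance to the minimizer by a factor $\varepsilon$. This holds for every $\varepsilon\in(0,1)$, with an absolute constant $p>1/2$. In particular, such steps give neither finite termination nor superlinear convergence. We deduce that, in large dimension $n$ and with condition number at most $2^n$, there is a problem on which halving the distance takes $2^{\Omega(n/\log n)}$ iterations for every line search whose steps are non-negative and whose non-monotonicity tolerance is at most $2^n$.
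\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

On a differentiable convex function the subgradient method is the gradient method, and its only freedom is the step size. Non-monotone line searches \cite{GS,GLL,ZH} enlarge this freedom by accepting steps that increase the objective, such as the long steps of Barzilai and Borwein \cite{BB,Raydan}. Ferreira, Grapiglia, Santos and Souza \cite{FGSS} equipped the subgradient method with a search of this kind. They proved bounds comparable to those for prefixed step sizes, and they observed better performance on problems with at most $100$ variables, run for up to $3000$ iterations.

How much can a line search gain in this regime, where the number of iterations far exceeds the dimension $n$? On a strongly convex quadratic, the reciprocals of the eigenvalues lead to the minimizer in $n$ steps, whatever the condition number $\kappa$. This fact has guided the design of many step size rules \cite{CG,HDL,XLSY}. Adaptive steps also give nearly linear local rates on some degenerate problems \cite{DDJ}. One may therefore hope that a good enough line search makes the method \emph{polynomial}, in the sense that it reaches accuracy $\varepsilon$ in a number of iterations polynomial in $n$, $\log\kappa$ and $\log(1/\varepsilon)$. The ellipsoid method has this property.

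The available lower bounds leave room for this hope. Oracle bounds cannot exceed $O(n\log(\kappa/\varepsilon))$, which is the cost of the center of gravity method \cite{NY}. The recent bounds \cite{JH,LY,MC}, which culminate in the optimality of the silver rate \cite{AP}, concern prefixed steps. Their hard function depends on the schedule, and adaptive steps are known to beat the silver rate \cite{Adaptive}. The lower bounds for adaptive rules in \cite{DGT} concern dimension-independent guarantees.

In this paper we show that the hope is false. We construct one function and one starting point, in dimension $O(\log\kappa\,\log\log(\kappa H))$, such that \emph{all} step sizes in $[0,H]$ satisfy
\[
\|x_{N+1}-x^*\|\ \ge\ \exp(-C_1N/\kappa^{p})\,\|x_1-x^*\|\qquad\text{for all }N.
\]
Here the strong convexity modulus is $1$, $\kappa$ is large, and $C_1$ and $p>1/2$ are absolute constants (Theorem~\ref{th:main}). The bound on the steps can be replaced by a bound on the non-monotonicity (Theorem~\ref{th:ls}). Either bound enters the dimension only through a double logarithm. This yields a lower bound of $2^{\Omega(n/\log n)}$ iterations, even when steps or tolerances as large as $2^n$ are allowed (Theorem~\ref{th:exp}). The example plays for line searches the role that the Klee--Minty cube \cite{KM} plays for Dantzig's pivot rule, except that it defeats all these searches at once. The obstruction is geometric: no short sequence of admissible gradient steps leads near the solution.

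The main step is to build a well-conditioned convex function that responds to every admissible step size sequence almost like a linear map with a non-real eigenvalue, which no real step can annihilate. Several ingredients come from earlier work. Chains of directions activated by thresholds are standard in oracle lower bounds \cite{CDHS}; in our setting the directions must be reused forever. Convex functions that imitate a rotation along one prescribed orbit appear in \cite{GTD}; we need to treat all orbits together. We also use smooth convex interpolation \cite{ALM,THG}, sums of blocks at many scales \cite{KMSSVY}, and logarithmic potentials as in the theory of matrix iterations \cite{DTT}.

Section~\ref{sec:pre} collects notation and two auxiliary results. Section~\ref{sec:main} describes the class of methods, constructs the function and proves the iteration-complexity bounds. Section~\ref{sec:con} discusses what remains open.

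%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}\label{sec:pre}

We write $\|\cdot\|$ for the Euclidean norm, and logarithms are natural. The class $\mathcal F(n,\kappa)$ consists of the $1$-strongly convex functions $f:\R^n\to\R$ with $\kappa$-Lipschitz gradient. The minimizer of $f$ is denoted by $x^*$. Elements of $\Z^2$ are written $s=(s_1,s_2)$. For an array $Y=(Y_s)_{s\in\Z^2}$ and a set $S\subset\Z^2$, we put $\|Y\|_S^2:=\sum_{s\in S}Y_s^2$ and $\|Y\|_1:=\sum_s|Y_s|$.

The first result is a form of the smooth convex interpolation theorem \cite{ALM,THG}. We include its short proof.

\begin{proposition}\label{pr:int}
Let $\mu,L>0$. Consider a nonempty set of triples $(x,F,G)\in\R^n\times\R\times\R^n$, any two of which satisfy
\[
\bar F-F-\ip{G}{\bar x-x}\ge\mu\|\bar x-x\|^2,\qquad \|\bar G-G\|\le L\|\bar x-x\|.
\]
Then there is a $\mu$-strongly convex function $h:\R^n\to\R$, with $(\mu+(L+\mu)^2/\mu)$-Lipschitz gradient, such that $h(x)=F$ and $\nabla h(x)=G$ for every triple.
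\end{proposition}

\begin{proof}
Put $B=(L+\mu)^2/\mu$, and replace each $(F,G)$ by $(F-\mu\|x\|^2/2,\,G-\mu x)$. The new triples satisfy $\bar F-F-\ip G{\bar x-x}\ge\|\bar G-G\|^2/(2B)$. Define
\[
P(y):=\sup_{(x,F,G)}\Big\{\ip xy-F+\frac1{2B}\|y-G\|^2\Big\}.
\]
At $y=G$ the supremum is attained by $(x,F,G)$. Hence $P(G)=\ip xG-F$ and $x\in\partial P(G)$. Since $P$ is closed, proper and $(1/B)$-strongly convex, its conjugate $P^*$ has $B$-Lipschitz gradient. Moreover $P^*(x)=F$ and $\nabla P^*(x)=G$. Take $h=P^*+\mu\|\cdot\|^2/2$.
\end{proof}

\begin{proposition}\label{pr:vec}
Let $\epsilon_0\in(0,1)$, let $J\ge2$ be an integer, and let $n_0=\lfloor8\epsilon_0^{-2}\log J\rfloor+1$. There are unit vectors $u_s\in\R^{n_0}$, $s\in\Z^2$, such that $u_s=u_{\bar s}$ if $s-\bar s\in J\Z^2$, and $|\ip{u_s}{u_{\bar s}}|\le\epsilon_0$ otherwise.
\end{proposition}

\begin{proof}
Draw $J^2$ independent uniform vectors from $\{\pm n_0^{-1/2}\}^{n_0}$. By Hoeffding's inequality, some pair violates the bound with probability at most $J^4e^{-n_0\epsilon_0^2/2}<1$.
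\end{proof}

We also need two cutoff functions. Fix a $C^\infty$ function $\chi\ge0$ that vanishes outside $(-1,1)$ and satisfies $\sum_{i\in\Z}\chi(t-i)^2=1$ for all $t$. For $(t,\tau)\in\R^2$ define the array
\[
v(t,\tau)_s:=\chi(t-s_1)\,\chi(\tau-s_2).
\]
It is non-negative, has norm $1$, and has bounded derivatives of every order. We denote its derivatives in $t$ by $\dot v$ and $\ddot v$. Differentiating the identity for $\chi$ gives
\begin{equation}\label{eq:orth}
\ip{\dot v(t,\tau)}{v(t,\bar\tau)}=0\qquad\text{for all }t,\tau,\bar\tau.
\end{equation}
Given $\rho>0$, let $\phi$ be an even $C^\infty$ function with $\phi=0$ on $[-\rho,\rho]$, $0\le\phi''\le2$, and $\phi''=2$ outside $[-2\rho,2\rho]$. Integration gives
\begin{equation}\label{eq:phi}
|\phi(y)-y^2|\le4\rho|y|,\qquad \phi'(y)^2\le4\phi(y)\le4y^2.
\end{equation}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The gradient method with arbitrary line search}\label{sec:main}

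We consider the minimization of $f\in\mathcal F(n,\kappa)$ over $\R^n$ by the following scheme.

\medskip
\noindent\textbf{Algorithm 1.}
\begin{description}
\item[Step 0.] Take the initial point $x_1$ and set $k=1$.
\item[Step 1.] Choose $\alpha_k\ge0$ in any way, using any information about $f$.
\item[Step 2.] Set $x_{k+1}:=x_k-\alpha_k\nabla f(x_k)$, increase $k$ by one and return to Step 1.
\end{description}
Each of our bounds uses one of the following two assumptions:
\begin{enumerate}
\item[(H1)] $\alpha_k\le H$ for all $k$;
\item[(H2)] $f(x_{k+1})\le\max_{j\le k}f(x_j)+\gamma$ for all $k$.
\end{enumerate}

\begin{remark}
The exact, Armijo and Wolfe searches satisfy (H2) with $\gamma=0$, and so do the non-monotone searches of \cite{GLL,ZH}. The Barzilai--Borwein steps are at most $1$ on $\mathcal F(n,\kappa)$. The unconstrained method of \cite{FGSS} satisfies (H1) with $H$ equal to its initial trial step, and (H2) with $\gamma$ equal to its first non-monotonicity parameter.
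\end{remark}

The idea of the construction is as follows. At every point $x$ that the method can reach, the gradient will be close to $x-\delta\|x\|u$, where $\delta$ is small and $u$ is a unit vector almost orthogonal to $x$. We select $u$ from a two-dimensional table. One coordinate of the table records $\log\|x\|$, which decreases under short steps. The other is a clock, read from $x$ itself, which jumps forward after every long step. Old directions fade from the iterate, so the table can be periodic. The resulting formula need not be convex everywhere. We prove the convexity inequalities between reachable points, and then we interpolate.

\subsection{Analysis of the reachable points}

Fix $H\ge16$, let $\sigma>0$ be small, and put $\delta:=\sigma^2$. Two further parameters $\Lambda\ge1$ and $R\ge2$ will be chosen in Lemma~\ref{le:reg}. Set
\[
\rho:=\sigma^2/\Lambda,\qquad\epsilon_0:=\sigma^4/\Lambda^2,\qquad J:=\lceil7R\rceil,\qquad K:=e^{30}.
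\]
\emph{Until $\sigma$ is fixed in Section~\ref{sec:bounds}, the positive constants $c,C$ and those in $O(\cdot)$ are absolute.} They may change from line to line, but they do not depend on $\sigma$, $\Lambda$, $R$, $H$ or the step sizes. All statements assume that $\sigma$ is sufficiently small.

Take the vectors $u_s\in\R^{n_0}$ of Proposition~\ref{pr:vec}, and write $UY:=\sum_sY_su_s$ for finitely supported $Y$. For $x\ne0$ put
\[
z_s(x):=\frac{\ip{u_s}x}{\delta\|x\|},\qquad\tau(x):=\frac{\log\|x\|}{\sigma}.
\]
For a finite set $A\subset\Z^2$ define, wherever the sum below is positive,
\begin{align*}
t_A(z)&:=20+\log\sum_{s\in A}e^{s_1}\phi(z_s),\\
\Psi_A(z,\tau)&:=-\ip{v(t_A(z),\tau)}z+\frac K2\ip{\dot v(t_A(z),\tau)}z^2,\\
F_A(x)&:=\|x\|^2\Big(\frac12+\delta^2\Psi_A\big(z(x),\tau(x)\big)\Big).
\end{align*}
By the chain rule, $\nabla F_A(x)=\lambda x-\delta\|x\|Uq$. Here, with $r=\ip{\dot v}z$,
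\begin{equation}\label{eq:q}
\begin{aligned}
q&=-\nabla_z\Psi_A=v-Kr\dot v+r\big(1-K\ip{\ddot v}z\big)\nabla t_A,\\
\lambda&=1+\delta^2\big(2\Psi_A+\ip qz+\sigma^{-1}\partial_\tau\Psi_A\big).
\end{aligned}
\end{equation}

We now define a \emph{path}, which is a sequence of pairs $(x_k,Z_k)$ with $x_k=\delta\|x_k\|UZ_k$. It starts at $x_1=u_{(0,0)}$, with $Z_1$ equal to $1/\delta$ at $(0,0)$ and to zero elsewhere. Given $(x_k,Z_k)$, put
\begin{equation}\label{eq:T}
\tau_k:=\tau(x_k),\qquad T_k:=20+\log\sum_se^{s_1}Z_{k,s}^2,\qquad A_k:=\{s:|Z_{k,s}|\ge\rho/2\}.
\end{equation}
Let $F_k:=F_{A_k}(x_k)$ and $G_k:=\nabla F_{A_k}(x_k)=\lambda_kx_k-\delta\|x_k\|Uq_k$. Choose any $\alpha_k\in(0,H]$ with $\alpha_k\lambda_k\ne1$, and set
\[
\theta_k:=\frac{\alpha_k}{1-\alpha_k\lambda_k},\qquad D_k:=\Big\|\frac{x_k}{\|x_k\|}+\delta\theta_kUq_k\Big\|^2.
\]
The next pair is
\begin{equation}\label{eq:rec}
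x_{k+1}:=x_k-\alpha_kG_k,\qquad Z_{k+1}:=\operatorname{sgn}(\theta_k)\,D_k^{-1/2}(Z_k+\theta_kq_k).
\end{equation}
It again satisfies $x_{k+1}=\delta\|x_{k+1}\|UZ_{k+1}$, because
\begin{equation}\label{eq:norm}
\|x_{k+1}\|=\frac{D_k^{1/2}}{|1+\lambda_k\theta_k|}\,\|x_k\|.
\end{equation}
The lemmas below show that all these quantities are well defined.

Step $k$ is called \emph{short} if $0<\theta_k<1/2$, and \emph{long} otherwise. Let $l(k)$ be the smallest $l\in\{1,\dots,k\}$ such that steps $l,\dots,k-1$ are short and $\tau_l\le\tau_k+8$. We use the sets
\begin{align*}
Q_k(y)&:=\{s:|s_1-T_k|\le y,\ |s_2-\tau_k|\le y\},\\
S(T,\tau)&:=\{s:s_1\ge T-7,\ s_2\le\tau+6\}\cup\{s:s_1>T+3\}.
\end{align*}
Write $W_k:=Q_k(2)$, $S_k:=S(T_k,\tau_k)$, $v^k:=v(T_k,\tau_k)$ and $W_0:=\{(0,0)\}$. Informally, step $k$ writes on $W_k$, and $S_k\supset W_k$ is the part of the table that is still almost blank. We call $k$ \emph{regular} if the following conditions hold:
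\begin{enumerate}
\item[(R1)] $Z_k$ is supported in $\{s:s_1\le T_k+3\}$;
\item[(R2)] $\|Z_k\|_1\le\Lambda$ and $\sum_{s\notin Q_k(R)}|Z_{k,s}|\le\epsilon_0$;
\item[(R3)] $\sum_{j=l(k)}^{k-1}\theta_j\le16\sigma$ and $\big\|Z_k-\sum_{j=l(k)}^{k-1}\theta_jv(T_k,\tau_j)\big\|_{S_k}\le\sigma^{3/2}$.
\end{enumerate}
Note that (R3) implies $\|Z_k\|_{S_k}=O(\sigma)$. For regular $k$ define
\[
b_k:=\sum_{j=l(k)}^{k-1}\theta_j\ip{v^k}{v(T_k,\tau_j)}\in[0,16\sigma],\qquad g_k:=\theta_k^2+2\theta_kb_k.
\]
Finally, put $\hat g_k:=\min\{g_k,1\}$, $m_k:=\min\{|\theta_k|,1\}$ and $M(l,k):=\sum_{j=l}^{k-1}m_j$.

Distinct elements of $Q_k(3R)$ are not congruent modulo $J$. Expanding the square therefore gives
\begin{equation}\label{eq:iso}
\|UY\|^2=\|Y\|^2+O(\sigma^4)\quad\text{if}\quad\|Y\|_1=O(\Lambda)\ \text{ and }\sum_{s\notin Q_k(3R)}|Y_s|=O(\epsilon_0).
\end{equation}
Our first lemma describes one step from a regular index.

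\begin{lemma}\label{le:step}
Let $k$ be regular. Then $F_{A_k}$ is smooth near $x_k$, and the following statements hold.
\begin{itemize}
\item[(i)] We have $|z_s(x_k)-Z_{k,s}|\le\rho/4$ for $s\in Q_k(3R)$, and $t_{A_k}(z(x_k))=T_k+O(\sigma^2)$. If $A_k\subset A\subset Q_k(3R)$, then $F_A=F_{A_k}$ near $x_k$.
\item[(ii)] We have $q_k=v^k+w+\tilde w$, where $w$ is supported in $W_k$ and
\[
\|w\|=O(\sigma^{3/2}),\qquad|\tilde w_s|\le C\sigma^{3/2}e^{s_1-T_k}|Z_{k,s}|.
\]
The numbers $\|q_k-v^k\|$, $\|U(q_k-v^k)\|$, $\|Uq_k\|-1$ and $\ip{q_k}{z(x_k)}-b_k$ are $O(\sigma^{3/2})$. Moreover, $\lambda_k=1+O(\delta^2)$ and $F_k=(1/2+O(\sigma\delta^2))\|x_k\|^2$.
\item[(iii)] There is $\bar\omega\in[1/e,e]$ such that, for every set $S\supset W_k$,
\begin{align}
D_k&=1+\delta^2(g_k+E_1),\label{eq:D}\\
D_k\,e^{T_{k+1}-T_k}&=1+e^{20}\bar\omega g_k+E_2,\label{eq:clock1}\\
D_k\|Z_{k+1}\|_S^2&=\|Z_k\|_S^2+g_k+E_3,\label{eq:mass}
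\end{align}
where $|E_1|,|E_2|,|E_3|\le C\sigma^{3/2}(|\theta_k|+\theta_k^2)$.
\item[(iv)] A short step satisfies
\[
\theta_k/2\le\sigma(\tau_k-\tau_{k+1})\le2\theta_k,\qquad g_k-C\sigma^{3/2}\theta_k\le T_{k+1}-T_k\le C\theta_k.
\]
A long step satisfies $|\theta_k|\ge1/2$, $g_k=(1+O(\sigma))\theta_k^2$ and $T_{k+1}\ge T_k+17$. Every step satisfies
\[
|T_{k+1}-T_k|+|\tau_{k+1}-\tau_k|\le C\sigma^{-1}\log(H/\delta)\,m_k.
\]
\end{itemize}
\end{lemma}

\begin{proof}
We drop the subscript $k$ where no confusion can arise, and we write $z=z(x_k)$ and $t=t_{A_k}(z)$. By \eqref{eq:T},
\begin{equation}\label{eq:normal}
\sum_se^{s_1-T}Z_s^2=e^{-20}.
\end{equation}

(i) Since $z_s=\ip{u_s}{UZ}$, condition (R2) gives $|z_s-Z_s|\le\epsilon_0\Lambda+\epsilon_0\le\rho/4$ on $Q(3R)$. It also gives $A_k\subset Q(R)$. On $Q(3R)\setminus A_k$ we have $|z_s|<\rho$, which proves the claim about $F_A$. On $A_k$ we have $|z_s|\le2|Z_s|$ and, by \eqref{eq:phi}, $|\phi(z_s)-Z_s^2|\le C\rho|Z_s|$. Outside $A_k$ we have $Z_s^2\le\rho|Z_s|$. Thus (R1) and \eqref{eq:normal} give $|e^{t-T}-1|\le C\rho\Lambda=C\sigma^2$. In particular, $F_{A_k}$ is defined and smooth near $x_k$.

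(ii) The arrays $v(t,\tau)$, $v^k$ and their derivatives are supported in $W$, and $\|z\|_W=O(\sigma)$. By (R3), part (i) and \eqref{eq:orth},
\[
r=\sum_{j=l(k)}^{k-1}\theta_j\ip{\dot v(T,\tau)}{v(T,\tau_j)}+O(\sigma^{3/2})=O(\sigma^{3/2}).
\]
The array $\nabla t_{A_k}$ is supported in $A_k$, where its entries satisfy $|e^{20+s_1-t}\phi'(z_s)|\le Ce^{s_1-T}|Z_s|$. Hence \eqref{eq:q} gives the decomposition of $q$, with $w=v(t,\tau)-v^k-Kr\dot v(t,\tau)$. By (R1) and \eqref{eq:normal}, both $\|\tilde w\|$ and $\sum_s|\tilde w_sZ_s|$ are $O(\sigma^{3/2})$.

Now let $\omega_s$ be either $e^{s_1-T}$ or the indicator of a set $S\supset W$. Put $\bar\omega=\sum_s\omega_s(v^k_s)^2$. This number lies in $[1/e,e]$ in the first case and equals $1$ in the second. In both cases $\omega_s\le e^3$ on the supports of $Z$ and $q$, and on $W$ the weight depends only on $s_1$. The product form of $v$ and (R3) therefore give
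\begin{equation}\label{eq:weights}
\sum_s\omega_sq_sZ_s=\bar\omega b+O(\sigma^{3/2}),\qquad\sum_s\omega_sq_s^2=\bar\omega+O(\sigma^{3/2}).
\end{equation}
The array $q$ is supported in $Q(R)$, and $\|q\|_1=O(\Lambda)$. So \eqref{eq:iso} gives the estimates for $Uq$ and $U(q-v^k)$. Part (i) and \eqref{eq:weights} give $\ip qz=\ip qZ+O(\rho\Lambda)=b+O(\sigma^{3/2})$. Finally, $\Psi_{A_k}$ and $\partial_\tau\Psi_{A_k}$ are $O(\sigma)$, which yields the estimates for $\lambda$ and $F_k$.

(iii) We have $D=1+\delta^2(2\theta\ip qz+\theta^2\|Uq\|^2)$, which gives \eqref{eq:D} and also $D>0$. For the other two identities, expand $\sum_s\omega_s(Z_s+\theta q_s)^2$ by means of \eqref{eq:weights}.

(iv) For a short step, $0\le g\le\theta<1/2$ and $\log D=O(\delta^2\theta)$. The bounds on $\tau_{k+1}$ follow from \eqref{eq:norm}. Those on $T_{k+1}$ follow from \eqref{eq:clock1} and the inequality $\log(1+e^{19}g)\ge19g$.

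If $\theta<0$, then $\lambda|\theta|>1$. So every long step has $|\theta|\ge1/2$, and hence $g=(1+O(\sigma))\theta^2$. By \eqref{eq:D}, it also has
\begin{equation}\label{eq:Dlong}
1+\delta^2\theta^2/2\le D\le1+2\delta^2\theta^2\le5\theta^2.
\end{equation}
Then \eqref{eq:clock1} gives $e^{17}\le e^{19}/6\le e^{T_{k+1}-T_k}\le C/\delta^2$. By \eqref{eq:norm} and $\|G_k\|\le2\|x_k\|$, we have $\delta/6\le\|x_{k+1}\|/\|x_k\|\le1+2H$. The last claim follows.
\end{proof}

A single very short step may have $g_k$ smaller than the error terms. The next lemma shows that the errors are negligible after summation.

\begin{lemma}\label{le:gain}
Suppose that $1,\dots,k-1$ are regular, and let $1\le l\le k$. For any fixed $C$ and all sufficiently small $\sigma$,
\begin{equation}\label{eq:gain}
\sum_{j=l}^{k-1}\big(\hat g_j-C\sigma^{3/2}m_j\big)\ge c\sigma M(l,k)-\sigma^2.
\end{equation}
Consequently, $T_k\ge T_l+c\sigma M(l,k)-1$. If one of the steps $l,\dots,k-1$ is long, then $T_k\ge T_l+15$.
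\end{lemma}

\begin{proof}
Choose $c_0\in(0,1)$ such that $\ip{v(t,\tau)}{v(t,\bar\tau)}\ge1/2$ whenever $|\tau-\bar\tau|\le2c_0$. Split the steps into consecutive groups, closing a group as soon as its weight $\sum m_j$ reaches $c_0\sigma$. The remainder has weight less than $c_0\sigma$. Only the last step of a group can be long.

If that step is long, then it has $\hat g_j\ge1/5$, and the weight of the group is at most $2$. Suppose instead that all steps of the group are short. For $i<j$ in the group, Lemma~\ref{le:step}(iv) gives $0\le\tau_i-\tau_j\le2c_0$, and so $i\ge l(j)$. With all sums taken over the group, we obtain $b_j\ge\frac12\sum_{i<j}\theta_i$ and
\[
\sum_j\hat g_j\ge\sum_j\theta_j^2+\sum_{i<j}\theta_i\theta_j\ge\frac12\Big(\sum_j\theta_j\Big)^2.
\]
In both cases the group contributes at least $c_0\sigma/2$ times its weight. Therefore
\[
\sum_{j=l}^{k-1}\hat g_j\ge\frac{c_0\sigma}2\big(M(l,k)-c_0\sigma\big),
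\]
which implies \eqref{eq:gain}. By Lemma~\ref{le:step}(iv), $T_{j+1}-T_j\ge\hat g_j-C\sigma^{3/2}m_j$, with an extra $16$ if step $j$ is long. Summation gives the remaining claims.
\end{proof}

We can now close the induction. This is the only lemma in which the choice of parameters depends on $H$.

\begin{lemma}\label{le:reg}
There are $\Lambda$ and $R_0$, depending only on $\sigma$, such that for $R=R_0\log H$ every index of every path is regular.
\end{lemma}

\begin{proof}
Let $k\ge1$, and suppose that $1,\dots,k-1$ are regular. By \eqref{eq:rec} and Lemma~\ref{le:step}(ii),
\begin{equation}\label{eq:supp}
\operatorname{supp}Z_j\subset W_0\cup\dots\cup W_{j-1}\qquad(j\le k).
\end{equation}
Since $T_1\ge20$ and $T_j\le T_k+1$ for $j\le k$, condition (R1) follows.

We turn to (R3). Put $l=l(k)$. Lemma~\ref{le:step}(iv) gives $\sum_{j=l}^{k-1}\theta_j\le16\sigma$. If $1\le j<l$, then either one of the steps $j,\dots,k-1$ is long, so that $T_j\le T_k-15$, or else $\tau_j>\tau_k+8$. In both cases $W_j\cap S_k=\emptyset$, because also $T_j\le T_k+1$. The same holds for $W_0$, as $T_k\ge19$. Thus $Z_l$ vanishes on $S_k$, and on this set
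\[
Z_k=\sum_{j=l}^{k-1}\theta_j\,(D_j\cdots D_{k-1})^{-1/2}\,q_j.
\]
In this sum $D_j\cdots D_{k-1}=1+O(\delta^2)$, $\|q_j-v(T_j,\tau_j)\|=O(\sigma^{3/2})$ and $T_j=T_k+O(\sigma)$. The norm in (R3) is therefore $O(\sigma^2)$, which is less than $\sigma^{3/2}$.

It remains to prove (R2). By Lemma~\ref{le:step} and \eqref{eq:Dlong}, for $1\le j<k$,
\[
|Z_{j+1,s}|\le\xi_{j,s}|Z_{j,s}|+C\delta^{-1}m_j\mathbf 1_{W_j}(s),\qquad
\xi_{j,s}:=\frac{1+C\sigma^{3/2}|\theta_j|e^{s_1-T_j}}{D_j^{1/2}}.
\]
Put $m_0=1$, and let $s\in W_l$ with $0\le l<j<k$. Lemma~\ref{le:gain} gives $e^{s_1-T_j}\le e^{3-c\sigma M(l,j)}$. In particular, $\xi_{j,s}\le\delta^{-Cm_j}$. Once $M(l,j)$ exceeds a number depending only on $\sigma$, we have $e^{s_1-T_j}\le\delta^2$, and then
\[
\log\xi_{j,s}\le-c\delta^2\big(\hat g_j-C\sigma^{3/2}m_j\big).
\]
For a short step this follows from \eqref{eq:D}. For a long step it follows from
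\[
\xi_{j,s}^2\le\frac{1+\delta^2\theta_j^2/4}{1+\delta^2\theta_j^2/2}\le1-c\delta^2.
\]
By \eqref{eq:gain}, there are $\Gamma,\beta>0$, depending only on $\sigma$, with $\prod_{l<j<k}\xi_{j,s}\le\Gamma e^{-\beta M(l,k)}$. Hence
\[
|Z_{k,s}|\le C\delta^{-1}\Gamma\sum_{l=0}^{k-1}m_le^{-\beta M(l,k)}\mathbf 1_{W_l}(s).
\]
Each $W_l$ has at most $25$ elements, and $m_l=M(l,k)-M(l+1,k)\le1$. Comparison with an integral yields $\Lambda\ge1$, depending only on $\sigma$, with the following property: for every $y\ge0$, the terms with $M(l,k)>y$ contribute at most $\Lambda e^{-\beta y}$ to $\|Z_k\|_1$.

Taking $y=0$ gives $\|Z_k\|_1\le\Lambda$. Next choose $y$ with $\Lambda e^{-\beta y}=\epsilon_0$; it depends only on $\sigma$. Recall that $T_1=20+2\log(1/\delta)$ and $\tau_1=0$. By the last claim of Lemma~\ref{le:step}(iv), every $W_l$ with $M(l,k)\le y$ lies in $Q_k(R_0\log H)$, for some $R_0$ depending only on $\sigma$. This proves (R2).
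\end{proof}

\emph{From now on $\Lambda$ and $R$ are those of Lemma~\ref{le:reg}.}

\subsection{Convexity on the reachable set}

At a reachable point, the gradient is tilted in the direction $-Uv$. Convexity is endangered by a second, nearby reachable point that is displaced in this same direction. The next lemma shows that such a point is also displaced in other directions, by just enough.

\begin{lemma}\label{le:neg}
Consider a path, an index $k$, and real numbers $T,\tau$ with $|\tau-\tau_k|\le1$. Put $S=S(T,\tau)$ and $a=-\ip{v(T,\tau)}{Z_k}$. If $a\ge\sigma^{1/4}$ and $\|Z_k\|_S\le4$, then
\[
\|Z_k\|_S^2\ge2a+c\sigma\log(1/\sigma).
\]
\end{lemma}

\begin{proof}
Write $v=v(T,\tau)$ and $W=\{s:|s_1-T|\le2,\ |s_2-\tau|\le2\}\subset S$. Suppose that $(0,0)\in W$. Since every $T_j$ is at least $19$, relation \eqref{eq:supp} then puts the whole support of $Z_k$ in $S$. This is impossible, because $\|Z_k\|^2=\delta^{-2}+O(\sigma^4)$ by \eqref{eq:iso}.

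So $(0,0)\notin W$. As $a\ne0$, some $W_j$ with $1\le j<k$ meets $W$. Let $l$ and $l^*$ be the first and the last such $j$. Then $|T_l-T|\le4$ and $|\tau_l-\tau|\le4$, and the same bounds hold for $l^*$. Let $l\le j<k$. If steps $l,\dots,j-1$ are short, then $T_j\ge T-5$ and $\tau_j\le\tau+4$. Otherwise $T_j\ge T+11$. In both cases $W_j\subset S$. It also follows that steps $l,\dots,l^*-1$ are short, whence
\begin{equation}\label{eq:before}
M(l,l^*)\le16\sigma.
\end{equation}

We first estimate $y_j:=\|Z_j\|_S^2$ for $l\le j\le k$. If $g_j>100$, then \eqref{eq:D} and \eqref{eq:mass} give $y_{j+1}\ge17$. If $g_j\le100$, then $|\theta_j|\le11$, and the same identities give
\[
y_{j+1}\ge\min\{y_j,17\}+g_j-C\sigma^{3/2}m_j.
\]
If some $y_j$ were at least $17$, we could sum from the last such index and use \eqref{eq:gain} to get $y_k\ge17-\sigma^2>16$. Hence $y_j<17$ throughout, and $|\theta_j|\le11$ for $l\le j<k$. With $M=M(l,k)$ we obtain
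\begin{equation}\label{eq:ysum}
y_k\ge\sum_{j=l}^{k-1}g_j-C\sigma^{3/2}M.
\end{equation}
In view of \eqref{eq:gain}, this also gives $M=O(1/\sigma)$.

Next we estimate $a$. Any product of the factors $D_j$, $l\le j<k$, is $1+O(\delta^2M)=1+O(\sigma)$. We have $\ip v{Z_l}=0$, and
\[
D_j^{1/2}\ip v{Z_{j+1}}=\operatorname{sgn}(\theta_j)\ip v{Z_j}+|\theta_j|\big(\ip v{v^j}+O(\sigma^{3/2})\big).
\]
Since $\ip v{v^j}=0$ for $l^*<j<k$, the bound \eqref{eq:before} yields
\[
-a=(-1)^\nu|\theta_{l^*}|\ip v{v^{l^*}}+O(\sigma+\sigma^{3/2}M),
\]
where $\nu$ is the number of negative $\theta_j$ with $l^*<j<k$. The error is $O(\sigma^{1/2})$, while $a\ge\sigma^{1/4}$ and $0\le\ip v{v^{l^*}}\le1$. So $\nu$ is odd. We conclude that there is $j^*$ with $l^*<j^*<k$ and $\theta_{j^*}<0$, and that
\[
a\le|\theta_{l^*}|+C(\sigma+\sigma^{3/2}M).
\]
In \eqref{eq:ysum}, use $g_j\ge\theta_j^2-C\sigma$ for $j=l^*,j^*$, and use \eqref{eq:gain} on the three remaining intervals. Since $\theta_{l^*}^2-2|\theta_{l^*}|\ge-1$, we get
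\begin{equation}\label{eq:slack}
y_k-2a\ge\theta_{j^*}^2-1+c\sigma M-C\sigma.
\end{equation}

Finally, we use the fact that the path has returned to its earlier scale. By \eqref{eq:norm} and $|\theta_j|\le11$,
\[
5\sigma\ge\sigma(\tau_k-\tau_l)=\sum_{j=l}^{k-1}\Big(\frac12\log D_j-\log|1+\lambda_j\theta_j|\Big)\ge-\log\big(\lambda_{j^*}|\theta_{j^*}|-1\big)-CM.
\]
Thus $\theta_{j^*}^2-1\ge e^{-CM-1}-O(\delta^2)$, and \eqref{eq:slack} becomes
\[
y_k-2a\ge e^{-CM-1}+c\sigma M-O(\sigma).
\]
If $CM\le\frac12\log(1/\sigma)$, the first term is at least $\sigma^{1/2}/e$. Otherwise the second term is at least a constant multiple of $\sigma\log(1/\sigma)$. Either case gives the claim.
\end{proof}

We now verify the hypotheses of Proposition~\ref{pr:int} for the triples $(x_k,F_k,G_k)$ of all paths together.

\begin{lemma}\label{le:pair}
Let $(x,F,G)$ and $(\bar x,\bar F,\bar G)$ be triples taken at any indices of any two paths. Then
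\[
\bar F-F-\ip G{\bar x-x}\ge\frac\sigma9\|\bar x-x\|^2,\qquad\|\bar G-G\|\le C\|\bar x-x\|.
\]
\end{lemma}

\begin{proof}
We omit the indices and mark all quantities of the second path with a bar. Put
\[
d:=\frac{\|\bar x-x\|}{\delta\|x\|},\qquad\Delta:=\frac{\bar F-F-\ip G{\bar x-x}}{\delta^2\|x\|^2},\qquad v:=v(T,\tau).
\]
Lemma~\ref{le:step}(ii) and $\|\bar x\|\le(1+\delta d)\|x\|$ give
\begin{equation}\label{eq:Delta}
\Delta=\frac{d^2}2+\frac{\ip{Uv}{\bar x-x}}{\delta\|x\|}+O(\sigma)(1+d^2).
\end{equation}
Let $d_0>0$ be the absolute constant determined in Case 1 below. We have $\|G-x\|\le2\delta\|x\|$ and $\|\bar G-\bar x\|\le2\delta\|\bar x\|$, so the second inequality of the lemma holds whenever $d\ge d_0$. If $d\ge3$, then \eqref{eq:Delta} gives $\Delta\ge d^2/10$, and we are done.

Assume from now on that $d\le3$. Then $|\tau-\bar\tau|\le1$. Some element of $Q(R)$ is congruent modulo $J$ to an element of $\bar Q(R)$. Indeed, otherwise (R2) would give $|\ip{UZ}{U\bar Z}|\le3\sigma^4$, although these vectors are almost parallel and have norm $1/\delta$. Translating all arrays of the second path in the first coordinate by a multiple of $J$ changes neither its triples nor the functions $F_{A_k}$ along it. The preceding lemmas remain valid after this translation. We may therefore assume $|T-\bar T|\le2R$, so that
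\[
\bar Q(R)\subset Q(3R),\qquad Q(R)\subset\bar Q(3R).
\]

\emph{Case 1: $d\le d_0$.} We show that both triples come from one function whose Hessian lies between $I/2$ and $CI$ on a ball containing $x$ and $\bar x$. This implies both inequalities. The assertion is symmetric, so we may assume $T\ge\bar T$ and use the ball $\mathcal B$ with center $x$ and radius $2d_0\delta\|x\|$.

Let $A^*=A\cup\bar A$. By Lemma~\ref{le:step}(i), the function $F_{A^*}$ has value and gradient $(F,G)$ at $x$, and $(\bar F,\bar G)$ at $\bar x$. All $s\in A^*$ satisfy $s_1\le T+3$. The set $E=A^*\cup W\subset Q(3R)$ has at most $4\Lambda/\rho+25$ elements. Hence the Gram matrix of $(u_s)_{s\in E}$ is $I+O(\sigma^2)$ in operator norm.

Measure lengths in $\mathcal B$ in units of $\delta\|x\|$. In these units the map $y\mapsto(z_s(y))_{s\in E}$ has a Jacobian $P$ of norm at most $2$, and its second derivative is $O(\delta)$. The first two derivatives of $\tau(y)$ are $O(\delta/\sigma)=O(\sigma)$, and those of $\|y\|^2/\|x\|^2$ are $O(\delta)$.

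By \eqref{eq:phi}, the function $\sqrt\phi$ is $1$-Lipschitz. So $e^{(t_{A^*}(z)-T)/2}$ is $e^{12}$-Lipschitz in $z$, and it equals $1+O(\sigma^2)$ at $z(x)$. For small $d_0$ it follows that, throughout $\mathcal B$,
\[
|t_{A^*}(z(y))-T|\le1,\qquad|\tau(y)-\tau|\le1,\qquad\|z(y)\|_W=O(\sigma+d_0).
\]
In this region $\Psi_{A^*}$ involves only the coordinates in $E$. Writing $t=t_{A^*}$, we also have
\[
\|\nabla t\|^2\le4e^{24},\qquad\nabla^2t=\operatorname{diag}\big(e^{20+s_1-t}\phi''(z_s)\big)_{s\in A^*}-\nabla t\,\nabla t^{\top}=O(1).
\]
Thus $\Psi_{A^*}$ and its first two derivatives in $(z,\tau)$ are $O(1)$. The chain rule gives
\[
\nabla^2F_{A^*}=I+P^{\top}(\nabla_z^2\Psi_{A^*})P+O(\sigma).
\]
For $\|Y\|\le2$, direct differentiation gives
\begin{align*}
\ip Y{\nabla_z^2\Psi_{A^*}Y}&=-2\ip{\nabla t}Y\ip{\dot v}Y+K\ip{\dot v}Y^2+O(\sigma+d_0)\\
&\ge-16e^{24}/K-C(\sigma+d_0).
\end{align*}
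Since $K=e^{30}$, a sufficiently small absolute $d_0$ gives $I/2\preceq\nabla^2F_{A^*}\preceq CI$ on $\mathcal B$.

\emph{Case 2: $d_0\le d\le3$.} Let $S=S(T,\tau)$. Apply \eqref{eq:iso} to $Y=(\|\bar x\|/\|x\|)\bar Z-Z$, for which $\|UY\|=d$. Since $\|Z\|_S=O(\sigma)$, we get
\[
\|\bar Z\|_S\le d+O(\sigma)\le4.
\]
Put $a=-\ip v{\bar Z}$. By Lemma~\ref{le:step}(i), formula \eqref{eq:Delta} becomes $\Delta=d^2/2-a+O(\sigma)$. If $a<\sigma^{1/4}$, then $\Delta\ge d_0^2/4\ge\sigma$. Otherwise Lemma~\ref{le:neg}, applied to the second path, gives
\[
\Delta\ge\tfrac12\big(\|\bar Z\|_S^2-2a\big)-C\sigma\ge c\sigma\log(1/\sigma)-C\sigma\ge\sigma.
\]
In either case $\Delta\ge\sigma d^2/9$.
\end{proof}

The construction is summarized in the next theorem, where $\zeta:=1+\mathrm i\delta/2\in\mathbb C$.

\begin{theorem}\label{th:block}
There is an absolute constant $C_0$ such that every sufficiently small $\sigma$ admits positive numbers $\mu_0\le1\le L_0$ and $C_\sigma$ with the following property. For every $H\ge16$ there are $n_0\le C_\sigma\log\log H$, a unit vector $x_1\in\R^{n_0}$, and a $\mu_0$-strongly convex function $h$ on $\R^{n_0}$, with $L_0$-Lipschitz gradient and minimizer $0$, such that Algorithm~1 applied to $h$ under (H1) satisfies
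\begin{equation}\label{eq:block}
\|x_{k+1}\|\ge\big(|1-\alpha_k\zeta|-C_0\delta^2\alpha_k\big)\|x_k\|\qquad\text{for all }k.
\end{equation}
\end{theorem}

\begin{proof}
By Lemma~\ref{le:pair} and Proposition~\ref{pr:int}, there is a function $h$ that interpolates the triples of all paths. Its constants $\mu_0=\sigma/9$ and $L_0$ depend only on $\sigma$. The bound on $n_0$ follows from Proposition~\ref{pr:vec} and Lemma~\ref{le:reg}. The path with $\alpha_k\equiv1/4$ has $x_k\to0$ and $G_k\to0$, so $\nabla h(0)=0$.

By Lemma~\ref{le:step}(ii), along every path we can write $G_k=(1+O(\delta^2))x_k+G_k^\perp$, where $G_k^\perp$ is orthogonal to $x_k$ and $\|G_k^\perp\|\ge\delta\|x_k\|/2$. This gives \eqref{eq:block} along paths, and paths are runs of Algorithm~1 on $h$. Given the earlier steps, the definition of a path excludes at most two values of $\alpha_k\in[0,H]$. So the step sequences of paths are dense in $[0,H]^k$, and \eqref{eq:block} extends to all runs by continuity.
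\end{proof}

\subsection{Iteration-complexity lower bounds}\label{sec:bounds}

We now combine copies of $h$ at many scales. The following lemma shows that, in a weighted mean, whatever a step gains on some copies it almost entirely loses on the others. Put
\[
\Phi(a):=\log\big(|1-a\zeta|-C_0\delta^2a\big),\qquad a\ge0.
\]

\begin{lemma}\label{le:pot}
For every sufficiently small $\sigma$ there are $p\in(1/2,1)$ and $\eta,C_2>0$ such that the numbers $\omega_i:=e^{i\eta}$ satisfy
\[
\sum_{i=0}^m\omega_i^{-p}\,\Phi(a\omega_i)\ge-C_2\,\omega_m^{-p}\qquad\text{for all }a\ge0\text{ and all integers }m\ge0.
\]
\end{lemma}

\begin{proof}
We have $|1-a\zeta|\ge\max\{|1-a|,\delta a/2\}$. Hence, for small $\delta$, the function $\Phi$ is smooth on $[0,\infty)$ and
\[
\Phi(a)\ge\log|1-a\zeta|-\frac{2C_0\delta^2a}{|1-a\zeta|}.
\]
Integration by parts gives $\int_0^\infty\log(1+aw)\,a^{-3/2}\,da=2\pi\sqrt w$ for $w>0$. By analytic continuation, this holds for all $w\in\mathbb C\setminus(-\infty,0]$. Taking real parts at $w=-\zeta$, we obtain
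\[
\int_0^\infty\Phi(a)\,a^{-3/2}\,da\ge2\pi\operatorname{Re}\sqrt{-\zeta}-O\big(\delta^2\log(1/\delta)\big)=\frac{\pi\delta}2-O\big(\delta^2\log(1/\delta)\big)>0.
\]
Fix such a $\sigma$; constants may now depend on it. Near $0$ we have $\Phi(a)=O(a)$. At infinity we have $\Phi(a)=O(\log a)$ and $\Phi'(a)=O(1/a)$. By dominated convergence, there is $p\in(1/2,1)$ for which $\psi(y):=e^{-py}\Phi(e^y)$ has positive integral over $\R$. This function has finite total variation $V$. Choose $\eta$ with $\eta^{-1}\int\psi-V\ge1$. Then, for $a>0$,
\begin{equation}\label{eq:full}
\sum_{i\in\Z}\omega_i^{-p}\Phi(a\omega_i)=a^p\sum_{i\in\Z}\psi(\log a+i\eta)\ge a^p.
\end{equation}

The function $e^{\Phi}$ is convex, equals $1$ at $0$ and tends to infinity. So $\{\Phi\le0\}$ is an interval $[0,a_0]$. If $a=0$ or $a>a_0$, all terms in the lemma are non-negative. If $0<a\le a_0$, the terms of \eqref{eq:full} with $i<0$ are non-positive. Put $y=a\omega_m$. Using $\Phi(a)\le\log(1+2a)$, we get
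\[
\sum_{i=0}^m\omega_i^{-p}\Phi(a\omega_i)\ge\omega_m^{-p}\Big(y^p-\sum_{j\ge1}e^{-pj\eta}\big(j\eta+\log(1+2y)\big)\Big).
\]
The expression in parentheses is bounded below for $y>0$.
\end{proof}

\emph{From now on $\sigma$ is fixed}, so that $\mu_0$, $L_0$, $C_\sigma$, $p$, $\eta$ and $C_2$ are absolute constants. We are ready to prove the main result.

\begin{theorem}\label{th:main}
There are absolute constants $p\in(1/2,1)$, $\kappa_0\ge16$ and $C_1\ge1$ with the following property. Let $\kappa\ge\kappa_0$, $H\ge1$ and
\[
n\ge C_1\log\kappa\,\log\log(\kappa H).
\]
Then there are $f\in\mathcal F(n,\kappa)$ and $x_1$ with $\|x_1-x^*\|=1$ such that every sequence generated by Algorithm~1 under (H1) satisfies
\begin{equation}\label{eq:main}
\|x_{N+1}-x^*\|\ge\exp(-C_1N/\kappa^p)\qquad\text{for all }N\ge0.
\end{equation}
In particular, no such sequence reaches $x^*$ or converges to it superlinearly.
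\end{theorem}

\begin{proof}
Let $\kappa_0=\max\{16,L_0/\mu_0\}$, and let $m\ge0$ be the largest integer with $\omega_mL_0/\mu_0\le\kappa$. Take $h$ and its starting point $u\in\R^{n_0}$ from Theorem~\ref{th:block}, with $\kappa H$ in place of $H$. Put $w_i=\omega_i^{-p}/\sum_{j=0}^m\omega_j^{-p}$, and define
\[
f(x^0,\dots,x^m):=\frac1{\mu_0}\sum_{i=0}^m\omega_iw_i\,h\big(x^i/\sqrt{w_i}\big),\qquad x_1^i:=\sqrt{w_i}\,u.
\]
Then $f\in\mathcal F((m+1)n_0,\kappa)$, $x^*=0$ and $\|x_1\|=1$. The dimension $(m+1)n_0$ is $O(\log\kappa\,\log\log(\kappa H))$. To reach a larger dimension, add coordinates that start at zero and contribute half their squares to $f$.

The vectors $y_k^i:=x_k^i/\sqrt{w_i}$ follow Algorithm~1 on $h$, starting from $u$, with steps $\alpha_k\omega_i/\mu_0\le\kappa H$. By Jensen's inequality, \eqref{eq:block} and Lemma~\ref{le:pot},
\begin{align*}
\log\|x_{N+1}\|&=\frac12\log\sum_{i=0}^mw_i\|y_{N+1}^i\|^2\ge\sum_{i=0}^mw_i\log\|y_{N+1}^i\|\\
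&\ge\sum_{k=1}^N\sum_{i=0}^mw_i\,\Phi(\alpha_k\omega_i/\mu_0)\ge-C_2N\omega_m^{-p}.
\end{align*}
Since $\omega_m\ge e^{-\eta}\kappa\mu_0/L_0$, inequality \eqref{eq:main} follows.
\end{proof}

In the next theorem the step sizes are restricted only by the line search condition.

\begin{theorem}\label{th:ls}
Let $\kappa\ge\kappa_0$, $\gamma\ge1$, $\varepsilon\in(0,1)$ and $n\ge C_1\log\kappa\,\log\log(3\gamma\kappa^2/\varepsilon^2)$. There are $f\in\mathcal F(n,\kappa)$ and $x_1$ with $\|x_1-x^*\|=1$ such that, for every sequence generated by Algorithm~1 under (H2),
\[
\|x_{N+1}-x^*\|\le\varepsilon\quad\Longrightarrow\quad N\ge C_1^{-1}\kappa^p\log(1/\varepsilon).
\]
\end{theorem}

\begin{proof}
Take $f$ and $x_1$ from Theorem~\ref{th:main}, with $H=3\gamma\kappa/\varepsilon^2$ and $x^*=0$. Let $N$ be the first index with $\|x_{N+1}\|\le\varepsilon$. We may assume $N\le\kappa/\varepsilon$, since otherwise the claim is immediate. For $k\le N$, strong convexity and (H2) give
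\begin{equation}\label{eq:ball}
\|x_{k+1}\|^2\le2\big(f(x_{k+1})-f(0)\big)\le\kappa+2N\gamma\le3\gamma\kappa/\varepsilon.
\end{equation}
Moreover, $\alpha_k\|x_k\|\le\alpha_k\|\nabla f(x_k)\|\le\|x_k\|+\|x_{k+1}\|$ and $\|x_k\|>\varepsilon$. Therefore
\[
\alpha_k\le1+\sqrt{3\gamma\kappa}\,\varepsilon^{-3/2}\le H\qquad(k\le N),
\]
and \eqref{eq:main} applies.
\end{proof}

Choosing $\kappa$ as large as the dimension permits gives the superpolynomial bound.

\begin{theorem}\label{th:exp}
There is an absolute constant $c>0$ such that, for every sufficiently large $n$, there are $f\in\mathcal F(n,2^n)$ and $x_1$ with $\|x_1-x^*\|=1$ that have the following property. If Algorithm~1 satisfies (H1) with $H=2^n$, or (H2) with $\gamma=2^n$, then
\[
\|x_k-x^*\|>1/2\qquad\text{for all }k\le2^{cn/\log n}.
\]
\end{theorem}

\begin{proof}
Define $\kappa$ by $\log\kappa=n/(2C_1\log n)$. For large $n$ we have $\kappa_0\le\kappa\le2^n$ and $\log\log(12\cdot2^n\kappa^2)\le2\log n$. So Theorem~\ref{th:ls} applies with $\gamma=2^n$ and $\varepsilon=1/2$. Its function is that of Theorem~\ref{th:main}, with a step bound larger than $2^n$. Under either assumption, halving the distance thus takes at least $C_1^{-1}\kappa^p\log2$ steps.
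\end{proof}

\begin{remark}
On the problem of Theorem~\ref{th:exp}, the ellipsoid method halves the distance in $O(n^3)$ iterations \cite{NY}. On the problem of Theorem~\ref{th:main}, Nesterov's method converges at the rate $\exp(-cN/\sqrt\kappa)$ \cite{Nesterov}. For large $\kappa$ this is faster than \eqref{eq:main} allows, because $p>1/2$.
\end{remark}

\begin{remark}
Theorem~\ref{th:ls} also holds for the projected method, if the closed convex feasible set contains the ball in \eqref{eq:ball} in its interior. Indeed, a projection that lands in the interior has not moved the point. When the feasible set is compact, $f$ is Lipschitz on it, so the example satisfies the standing assumptions of \cite{FGSS}.
\end{remark}

\begin{remark}
Over a fixed horizon $N_0$, Theorem~\ref{th:main} is stable under perturbations. Convolution with a narrow Gaussian keeps $f$ in $\mathcal F(n,\kappa)$ and makes it real analytic. It changes $\nabla f$ uniformly, and hence also $x^*$, by arbitrarily little. The first $N_0+1$ iterates depend continuously on $\nabla f$ and $x_1$, uniformly over step sizes in $[0,H]$. So \eqref{eq:main} holds for $N\le N_0$, with an extra factor $1/2$, for a real analytic function and an open set of starting points.
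\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions}\label{sec:con}

Good step sizes solve a strongly convex quadratic problem in $n$ iterations. We have shown that, for general smooth strongly convex functions, the best non-negative step sizes may need $2^{\Omega(n/\log n)}$ iterations merely to halve the distance to the solution, if either the steps or the non-monotonicity tolerances are at most $2^n$. Within these limits, a polynomial first-order method has to change the search direction.

The constants in the proof are very large, and the exponent $p$ is only slightly above $1/2$. The results therefore say nothing about the particular test problems of \cite{FGSS}. They also do not cover negative steps, or sequences that obey neither (H1) nor (H2) for a bound fixed in advance. We do not know whether completely unrestricted steps can always terminate in a number of iterations that depends only on $n$. The best value of $p$, and the smallest dimension in which bounded steps can fail to give superlinear convergence, also remain open.

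\begin{thebibliography}{99}
\small

\bibitem{Adaptive} \emph{Adaptive gradient descent breaks the silver rate}, preprint, arXiv:2612.38130, 2026.

\bibitem{AP} J.~M. Altschuler and P.~A. Parrilo, \emph{Acceleration by stepsize hedging: multi-step descent and the silver stepsize schedule}, J. ACM, 72 (2025).

\bibitem{ALM} D. Azagra, E. Le Gruyer and C. Mudarra, \emph{Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces}, J. Funct. Anal., 274 (2018), 3003--3032.

\bibitem{BB} J. Barzilai and J.~M. Borwein, \emph{Two-point step size gradient methods}, IMA J. Numer. Anal., 8 (1988), 141--148.

\bibitem{CDHS} Y. Carmon, J.~C. Duchi, O. Hinder and A. Sidford, \emph{Lower bounds for finding stationary points I}, Math. Program., 184 (2020), 71--120.

\bibitem{CG} F.~E. Curtis and W. Guo, \emph{R-linear convergence of limited memory steepest descent}, arXiv:1610.03831, 2016.

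\bibitem{DDJ} D. Davis, D. Drusvyatskiy and L. Jiang, \emph{Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth}, arXiv:2409.19791, 2024.

\bibitem{DGT} M. Divilkovskiy, A. Gasnikov and N. Tupitsa, \emph{Stepsize-based acceleration of gradient descent with unknown smoothness constants}, arXiv:2612.49304, 2026.

\bibitem{DTT} T.~A. Driscoll, K.-C. Toh and L.~N. Trefethen, \emph{From potential theory to matrix iterations in six steps}, SIAM Rev., 40 (1998), 547--578.

\bibitem{FGSS} O.~P. Ferreira, G.~N. Grapiglia, E.~M. Santos and J.~C.~O. Souza, \emph{A subgradient method with non-monotone line search}, arXiv:2204.10009, 2022.

\bibitem{GTD} B. Goujaud, A. Taylor and A. Dieuleveut, \emph{Provable non-accelerations of the heavy-ball method}, arXiv:2307.11291, 2023.

\bibitem{GS} G.~N. Grapiglia and E.~W. Sachs, \emph{On the worst-case evaluation complexity of non-monotone line search algorithms}, Comput. Optim. Appl., 68 (2017), 555--577.

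\bibitem{GLL} L. Grippo, F. Lampariello and S. Lucidi, \emph{A nonmonotone line search technique for Newton's method}, SIAM J. Numer. Anal., 23 (1986), 707--716.

\bibitem{HDL} Y. Huang, Y.-H. Dai and X.-W. Liu, \emph{Equipping Barzilai--Borwein method with two dimensional quadratic termination property}, arXiv:2010.12130, 2020.

\bibitem{JH} Y. Jeong and Y. Hong, \emph{Silver rate is sharp for gradient descent}, arXiv:2611.30100, 2026.

\bibitem{KMSSVY} J. Kelner, A. Marsden, V. Sharan, A. Sidford, G. Valiant and H. Yuan, \emph{Big-step-little-step: efficient gradient methods for objectives with multiple scales}, in Conference on Learning Theory, 2022.

\bibitem{KM} V. Klee and G.~J. Minty, \emph{How good is the simplex algorithm?}, in Inequalities III, Academic Press, 1972, 159--175.

\bibitem{LY} K. Liu and Y. Ye, \emph{Silver rate is (almost) optimal for gradient descent: the strongly convex case}, arXiv:2609.26873, 2026.

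\bibitem{MC} J. Ma and Y. Chen, \emph{A lower bound for stepsize-based acceleration of gradient descent}, arXiv:2608.10418, 2026.

\bibitem{NY} A.~S. Nemirovsky and D.~B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.

\bibitem{Nesterov} Y. Nesterov, \emph{Introductory Lectures on Convex Optimization}, Kluwer, 2004.

\bibitem{Raydan} M. Raydan, \emph{The Barzilai and Borwein gradient method for the large scale unconstrained minimization problem}, SIAM J. Optim., 7 (1997), 26--33.

\bibitem{THG} A.~B. Taylor, J.~M. Hendrickx and F. Glineur, \emph{Smooth strongly convex interpolation and exact worst-case performance of first-order methods}, Math. Program., 161 (2017), 307--345.

\bibitem{XLSY} Y. Xie, J.-P. Liu, C. Sun and Y.-X. Yuan, \emph{New gradient methods with 3-dimensional quadratic termination}, arXiv:2602.13141, 2026.

\bibitem{ZH} H. Zhang and W.~W. Hager, \emph{A nonmonotone line search technique and its application to unconstrained optimization}, SIAM J. Optim., 14 (2004), 1043--1056.

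\end{thebibliography}

\end{document}
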